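# The Price of Affine Control for Systems with Quasi-Cone-Bounded Nonlinearities: Square-Root and Cube-Root Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Chapman give an affine controller and a cost guarantee for risk-aware control of systems with quasi-cone-bounded nonlinearities. We ask how far such a design is from the best nonlinear controller. To measure this, we widen the quasi-cone faced by the nonlinear controller by a factor $\kappa$ and compare worst-case costs on a horizon $T$. For arbitrary square-integrable noise, a version of their recursion loses a factor of at most $e^{T/\kappa^2}$. For some systems with Gaussian multiplicative noise, every affine controller loses a factor exponential in $T/\kappa^2$. Without multiplicative noise, and with Gaussian initial state and additive noise, a different Riccati recursion with optimized multipliers loses at most $\frac\pi2e^{3T/\kappa^3}$ for $\kappa\ge2$. In that setting, there are systems on which every affine controller loses a factor of order at least $T^{2/3}/\kappa^2$. Hence the widening needed to keep the loss bounded, uniformly over all dimensions, is exactly of order $T^{1/2}$ in the first setting and $T^{1/3}$ in the second. The examples apply even to affine controllers that have full memory and know the nonlinearity.

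## 1 Introduction

A nonlinear system is often described by a nominal linear model and a bound on the deviation from it. Scherzinger and Kwong [2] derived Riccati-type controllers for stochastic systems whose deviation lies in a cone. Patel and Chapman [1] allowed quasi-cones and added a variance penalty similar to that of [3]. Their controller is affine, and its guarantee comes from one Peter–Paul inequality per time step. They give no lower bound on the optimal cost of the nonlinear problem. This leaves open whether a better recursion would do much better, and whether a nonlinear controller would do better still.

In several neighboring problems, affine feedback loses nothing. Examples include stabilization under integral quadratic constraints [4], scalar multistage robust problems [5], and certain distributionally robust linear-quadratic problems [6]. A cone bound is different because it must hold at each time and on each trajectory. For time-varying parametric uncertainty, Petersen [7] and Blanchini and Megretski [8] gave examples in which nonlinear feedback is superior. A recent separation for fixed unknown parameters appears in [9]. These works show that a gap exists, whereas we seek its largest possible size.

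Summers and Goulart [10] compute lower bounds for min-max control one instance at a time. Megretski's question on the circle criterion [11], whose matrix form has a negative answer [12], concerns the conservatism of a stability test. A conservative test does not imply that every affine controller performs poorly. We know of no earlier bound of sharp order in the horizon for the loss of affine control under cone bounds.

**Contribution.** Let $\mathcal J^{\rm aff}$ be the best worst-case cost of an affine controller over a given quasi-cone. Let $\mathcal J^*_\kappa$ be the worst-case optimal cost, over all controllers, when the quasi-cone is $\kappa$ times wider.

- (a) *Square-root law.* For all square-integrable noise laws, $\mathcal J^{\rm aff}\le(1+\kappa^{-2})^T\mathcal J^*_\kappa$ (Theorem 4). With Gaussian multiplicative noise, the ratio can be at least $2^{\lfloor T/(156\kappa^2)\rfloor}$ (Theorem 9). In the full model of [1], no affine design improves the order of the Peter–Paul exponent.
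- (b) *Cube-root law.* Suppose there is no multiplicative noise and the remaining randomness is Gaussian. Then $\mathcal J^{\rm aff}\le\frac\pi2e^{3T/\kappa^3}\mathcal J^*_\kappa$ for $\kappa\ge2$ (Theorem 7). The ratio can be at least $\lfloor T^{1/3}\rfloor^2/(170\kappa^2)$ (Theorem 8).
- (c) *Limits of tuning.* In the setting of (b), the controller of [1] still needs a widening of order $T^{1/2}$, whatever its parameters (Proposition 10).

The general bounds do not depend on the dimension. The examples in (a) and (b) have dimensions of order $\kappa^2$ and $T^2$, respectively.

The main tool for (b) is an inequality for convex functions in Gaussian space (Proposition 6). It is inspired by the maximum overhang theorem of Paterson, Peres, Thorup, Winkler, and Zwick [13]. They compare two potentials to show that moving mass a distance $d$ takes order $d^3$ local moves; see also [14]. We also use the standard multiplier recursion of guaranteed-cost control [4], Gaussian sign rounding as in [15], and a classical Hadamard-matrix argument about projections (cf. [16]).

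**Organization.** Section 2 states the problem, and Section 3 recasts it as a game. Section 4 proves the square-root bound. Section 5 develops the Gaussian inequality, which gives the cube-root bound in Section 6. Section 7 contains the examples, and Section 8 concludes. The Appendix proves a dynamic programming lemma.

**Notation.** $\|\cdot\|$ denotes the Euclidean or induced norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\|y\|_P^2\triangleq y^\top Py$ and $a_+\triangleq\max(a,0)$. Parentheses stack column vectors. $\nabla^2$ is the Laplacian, and $\mathbb T\triangleq\{0,\dots,T-1\}$.

## 2 Model and Problem

Following [1], consider
$$x_{t+1}=f_t(x_t,u_t)+\tilde A_tx_t+\tilde B_tu_t+v_t,\qquad t\in\mathbb T,\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Put $\Sigma_t\triangleq\operatorname{cov}(v_t)$. The first assumption holds throughout, and the second only where stated.

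**Assumption 1 (Noise).** The state $x_0$, the vectors $v_t$, and the matrices $[\tilde A_t\ \tilde B_t]$ are mutually independent and square-integrable. All but $x_0$ have zero mean.

**Assumption 2 (Additive Gaussian case).** For each $t$, $\tilde A_t=0$ and $\tilde B_t=0$. The vectors $x_0$ and $v_t$ are Gaussian, possibly with singular or zero covariance.

A controller $\mathbf u$ is *admissible* if each $u_t$ is square-integrable and measurable with respect to the history $\mathcal F_t$. It is *affine* if each $u_t$ is an affine function of $(x_0,\dots,x_t)$ with deterministic coefficients. The cost is
$$\mathcal J(\mathbf u,f)\triangleq\mathbb E\Big(c_T(x_T)+\sum_{t\in\mathbb T}\big[c_t(x_t,u_t)+\operatorname{tr}(Z_t\operatorname{cov}(x_{t+1}|\mathcal F_t))\big]\Big).$$
Here $Z_t\succeq0$, and each $c_t$ is a positive semidefinite quadratic form. For $t\in\mathbb T$, its control block $R_t$ is positive definite.

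Fix $f_t^0$, $A_t$, $B_t$, $\Delta_t\succeq0$, and $\delta_t\ge0$. These parameters, the costs, and the noise laws form an *instance*. For $\kappa\ge1$, let $\mathcal N_\kappa$ be the set of sequences of Borel functions satisfying
$$\|f_t(x,u)-f_t^0-A_tx-B_tu\|^2\le\kappa^2\big(\|(x,u)\|^2_{\Delta_t}+\delta_t\big)\quad\text{for all }x,u.\tag{2}$$
The class $\mathcal N_1$ is that of [1], except that we do not require $f_t(0,0)=f_t^0$. The guarantee in [1] does not use this normalization. It is automatic when $\delta_t=0$, as in all our examples, and it has no effect when $x_0$ and the $v_t$ have no atoms.

We compare
$$\mathcal J^{\rm aff}\triangleq\inf_{\mathbf u\text{ affine}}\ \sup_{f\in\mathcal N_1}\mathcal J(\mathbf u,f)\qquad\text{and}\qquad\mathcal J^*_\kappa\triangleq\sup_{f\in\mathcal N_\kappa}\ \inf_{\mathbf u\text{ admissible}}\mathcal J(\mathbf u,f).$$
The inner infimum on the right is the optimal value of the problem posed in [1].

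## 3 Reformulation as a Dynamic Game

Set $z\triangleq(x,1)$, $\xi\triangleq(z,u)$, and $E\triangleq[I_n\ 0]^\top\in\mathbb R^{(n+1)\times n}$. Then (1) and (2) read
$$z_{t+1}=(M_t+\tilde M_t)\xi_t+E(\varepsilon_t+v_t),\qquad\|\varepsilon_t\|\le\kappa\|C_t\xi_t\|,\tag{3}$$
where $M_t$ and $C_t$ are deterministic and $\tilde M_t$ has zero mean. By [1, Sect. 5], the variance penalty is a positive semidefinite quadratic form in $(x_t,u_t)$ plus the constant $\operatorname{tr}(Z_t\Sigma_t)$. Thus
$$\mathcal J(\mathbf u,f)=\mathbb E\Big(\|z_T\|^2_{G_T}+\sum_{t\in\mathbb T}\|\xi_t\|_{G_t}^2\Big)$$
for matrices $G_t\succeq0$, with positive definite control blocks for $t\in\mathbb T$. For *all* $z\in\mathbb R^{n+1}$, define $V_T(z)\triangleq\|z\|^2_{G_T}$ and
$$\begin{aligned}\Lambda_t(\xi)&\triangleq\|\xi\|^2_{G_t}+\max_{\|\varepsilon\|\le\kappa\|C_t\xi\|}\mathbb E\,V_{t+1}\big((M_t+\tilde M_t)\xi+E(\varepsilon+v_t)\big),\\ V_t(z)&\triangleq\inf_u\Lambda_t(z,u).\end{aligned}\tag{4}$$

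Our examples are easiest to describe as *degenerate instances*. These allow $R_t\succeq0$ and replace $\varepsilon$ in the dynamics by $F_t\varepsilon$, where $F_t$ is an orthogonal projection. An ordinary instance is the special case $F_t=I$, $R_t\succ0$.

For $0<\mu\le1$, the *$\mu$-regularization* replaces $F_t$ by $F_t^\mu\triangleq F_t+\mu(I-F_t)$. It also adds $\mu(\|x\|^2+\|u\|^2)$ to each stage cost and $\mu\|x\|^2$ to the terminal cost. The coordinate change $x_{t+1}\mapsto(F^\mu_t)^{-1}x_{t+1}$ then gives an ordinary instance. This change preserves affine controllers, Gaussian laws, and the absence of either type of noise.

**Lemma 3.**

- (a) In a possibly degenerate instance, some $f\in\mathcal N_\kappa$ satisfies $\mathcal J(\mathbf u,f)\ge\mathbb EV_0(z_0)$ for every admissible $\mathbf u$.
- (b) In an ordinary instance, $\mathcal J^*_\kappa=\mathbb EV_0(z_0)$.
- (c) As $\mu\downarrow0$, the value $\mathcal J_\kappa^*$ of the $\mu$-regularization decreases to $\mathbb EV_0(z_0)$.

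The proof is in the Appendix.

## 4 Square-Root Lower Bound

We first write the recursion of [1] in the coordinates (3). Let $P_T\triangleq G_T$ and $\Pi_t\triangleq E^\top P_{t+1}E$, and let $s$ denote the last coordinate of $z$. Define $P_t\succeq0$ by
$$\begin{aligned}\|z\|^2_{P_t}\triangleq\min_u\Big\{&\|\xi\|_{G_t}^2+(1+\kappa^{-2})\|M_t\xi\|^2_{P_{t+1}}+(1+\kappa^2)\|\Pi_t\|\,\|C_t\xi\|^2\\&+\mathbb E\|\tilde M_t\xi\|^2_{P_{t+1}}+s^2\operatorname{tr}(\Pi_t\Sigma_t)\Big\}.\end{aligned}\tag{5}$$
The minimizers define an affine state feedback $\hat{\mathbf u}$. When all $f_t^0=0$, this is the controller of [1, Sect. 6] with $\alpha_t=\kappa^{-2}$, $\varphi=\|\cdot\|$, and $\beta_t\to\infty$.

**Theorem 4.** For every instance and every $\kappa\ge1$,
$$\sup_{f\in\mathcal N_1}\mathcal J(\hat{\mathbf u},f)\le\mathbb E\|z_0\|^2_{P_0}\le(1+\kappa^{-2})^T\,\mathcal J^*_\kappa .$$

*Proof.* Take $s=1$ throughout. For fixed $\xi$ and $\varepsilon$, the expected value of $\|z_{t+1}\|^2_{P_{t+1}}$ is $\|M_t\xi+E\varepsilon\|^2_{P_{t+1}}$ plus the last two terms of (5).

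*Part 1 (upper bound).* If $\|\varepsilon\|\le\|C_t\xi\|$, the Peter–Paul inequality bounds $\|M_t\xi+E\varepsilon\|^2_{P_{t+1}}$ by the sum of the second and third terms of (5). Telescoping gives the first inequality, as in [1].

*Part 2 (lower bound).* Let $e$ be a unit eigenvector of $\Pi_t$ for its largest eigenvalue. Take $\varepsilon=\pm\kappa\|C_t\xi\|e$, with the sign that makes the cross term nonnegative. Then
$$\|M_t\xi+E\varepsilon\|^2_{P_{t+1}}\ge\|M_t\xi\|^2_{P_{t+1}}+\kappa^2\|\Pi_t\|\,\|C_t\xi\|^2.$$
The right side is $(1+\kappa^{-2})^{-1}$ times the sum of those same two terms. Backward induction in (4) gives $V_t(z)\ge(1+\kappa^{-2})^{t-T}\|z\|^2_{P_t}$. Apply Lemma 3(b). ∎

## 5 Convex Envelopes across Thin Cones

The preceding proof discards the cross term. To recover it, we will use a Gaussian trajectory that satisfies a certain inequality in mean square. The widened inequality then holds pointwise outside a thin cone. This section bounds the cost of repairing the exceptions.

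Let $g$ be a standard Gaussian vector in $\mathbb R^d$; we also use $g$ for a point of $\mathbb R^d$. Fix $\kappa\ge2$. A *thin cone* is a set
$$D=\{g:\|Y_1g\|>\kappa\|Y_2g\|\},\qquad\|Y_1\|_F\le\|Y_2\|_F\ne0.$$
We normalize $\|Y_2\|_F=1$. Then $D=\{\psi>0\}$, where
$$\psi(g)\triangleq\frac{\|Y_1g\|^2-\kappa^2\|Y_2g\|^2}{2(\kappa^2-\|Y_1\|_F^2)},\qquad\nabla^2\psi=-1.$$

On the Gaussian Sobolev space $H^1$, define
$$\mathcal E(U,W)\triangleq\mathbb E(\nabla U^\top\nabla W-2UW),\qquad\mathcal E(U)\triangleq\mathcal E(U,U).$$
Let $U^{(k)}$ be the Hermite component of $U$ of degree $k$. Then $\mathbb E\|\nabla U\|^2=\sum_kk\,\mathbb E(U^{(k)})^2$ [17]. For even $U$, this gives
$$\mathcal E(U)=-2(\mathbb EU)^2+\sum_{k=4,6,\dots}(k-2)\,\mathbb E(U^{(k)})^2.\tag{6}$$

**Lemma 5.** Let $\tau\triangleq0.6\,\kappa^{-3}$. If $\phi\in H^1$ is even and vanishes outside a thin cone $D$, then $(\mathbb E\phi)^2\le\tau\,\mathcal E(\phi)$.

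*Proof.* We may assume that the open set $D$ is nonempty, so $\tau_0\triangleq\mathbb E\psi_+>0$.

*Part 1.* Both $\phi$ and $\nabla\phi$ vanish almost everywhere outside $D$. Integration by parts and $g^\top\nabla\psi=2\psi$ give
$$\mathcal E(\psi_+,\phi)=\mathcal E(\psi,\phi)=\mathbb E\big((-\nabla^2\psi+g^\top\nabla\psi-2\psi)\phi\big)=\mathbb E\phi.$$
In particular, $\mathcal E(\psi_+)=\tau_0$. The function $\phi-(\mathbb E\phi/\tau_0)\psi_+$ is even and has zero mean, so (6) yields
$$0\le\mathcal E\big(\phi-(\mathbb E\phi/\tau_0)\psi_+\big)=\mathcal E(\phi)-(\mathbb E\phi)^2/\tau_0.$$

*Part 2.* It remains to show that $\tau_0\le\tau$. The map $(X_1,X_2)\mapsto\mathbb E(g^\top(X_1-\kappa^2X_2)g)_+$ is convex, and it is nondecreasing in $X_1$. Over positive semidefinite pairs with $\operatorname{tr}X_1\le\operatorname{tr}X_2=1$, it is therefore maximized at some $X_1=aa^\top$, $X_2=bb^\top$ with unit vectors $a,b$.

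Suppose $aa^\top-\kappa^2bb^\top$ has a positive eigenvalue $p$; otherwise the expectation is zero. Then $p\le1$, and the only other nonzero eigenvalue is $1-\kappa^2-p\le-\kappa^2p$. Bounding the density of $g_2$ by $(2\pi)^{-1/2}$, we see that the maximum is at most
$$\mathbb E(g_1^2-\kappa^2g_2^2)_+\le\frac{4\,\mathbb E|g_1|^3}{3\kappa\sqrt{2\pi}}=\frac8{3\pi\kappa}.$$
Hence $\tau_0\le\frac{4}{3\pi\kappa(\kappa^2-1)}\le\frac{16}{9\pi}\kappa^{-3}\le\tau$. ∎

Let $\mathcal U$ be the class of even convex functions $U:\mathbb R^d\to[0,\infty)$ with $U(rg)\le r^2U(g)$ for all $g$ and all $r\ge1$. These functions grow at most quadratically and their gradients at most linearly, so $\mathcal U\subset H^1$. We use two operations on $\mathcal U$.

- *Averaging* integrates out a block of coordinates of $g$ against the standard Gaussian law. The result is still viewed as a function on $\mathbb R^d$.
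- *Bridging* a thin cone $D$ replaces $U$ by
$$\mathsf B_DU(g)\triangleq\inf\Big\{\sum_ip_iU(g^i):\ g=\sum_ip_ig^i,\ g^i\notin D\Big\},$$
where the infimum is over finite convex combinations.

By Jensen's inequality, a convex function that is at most $U$ outside $D$ is at most $\mathsf B_DU$ everywhere.

**Proposition 6.** Let $U$ be a positive semidefinite quadratic form. Let $W$ be obtained from $U$ by $T$ bridgings of thin cones and finitely many averagings, in any order. Then $\mathbb EW\le e^{3T/\kappa^3}\,\mathbb EU$.

*Proof.* For $U\in\mathcal U$, put $\Psi(U)\triangleq\mathcal E(U)+4(\mathbb EU)^2$. By (6), $\Psi(U)\ge2(\mathbb EU)^2$, with equality for quadratic forms. It suffices to show that both operations preserve $\mathcal U$, that averaging does not increase $\Psi$, and that bridging multiplies $\Psi$ by at most $e^{6/\kappa^3}$.

*Part 1 (averaging).* Write $g=(g',g'')$ and average over $g''$. Convexity and evenness are preserved. The map $a\mapsto\mathbb E_{g''}U(rg',ag'')$ is convex and even. So, for $r\ge1$,
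$$\mathbb E_{g''}U(rg',g'')\le\mathbb E_{g''}U(rg',rg'')\le r^2\,\mathbb E_{g''}U(g',g'').$$
Averaging preserves the mean and deletes the Hermite terms that involve $g''$. By (6), it does not increase $\Psi$.

*Part 2 (bridging).* Let $W=\mathsf B_DU$. Since $\nabla^2\psi<0$, some $e$ has $\psi(e)<0$. Then $g\pm ae\notin D$ for large $a$, so $W$ is finite. It is convex by construction. It inherits the other properties of $\mathcal U$ because $D$ is a symmetric cone. Convexity of $U$ shows that $\phi\triangleq W-U$ is nonnegative and vanishes outside $D$.

Next, $\mathcal E(W,\phi)\le0$. Indeed, $\nabla^2W$ is a nonnegative measure, and $g^\top\nabla W\le2W$ almost everywhere. Integration by parts therefore gives $\mathcal E(W,\chi)\le0$ for every smooth, compactly supported $\chi\ge0$. Such functions approximate $\phi$ in $H^1$.

Put $h\triangleq\mathbb E\phi$ and $\bar U\triangleq\mathbb EU$. By Lemma 5,
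$$\mathcal E(U)=\mathcal E(W)-2\mathcal E(W,\phi)+\mathcal E(\phi)\ge\mathcal E(W)+h^2/\tau.$$
Since $4\tau\le0.3$, maximizing over $h$ gives
$$\Psi(W)-\Psi(U)\le8\bar Uh+4h^2-\frac{h^2}\tau\le\frac{16\tau}{1-4\tau}\bar U^2\le\frac{8\tau}{1-4\tau}\Psi(U).$$
Finally, $\log\frac{1+4\tau}{1-4\tau}\le\frac{8\tau}{1-16\tau^2}\le6\kappa^{-3}$. ∎

## 6 Cube-Root Lower Bound

Let Assumption 2 hold. We redefine $P_t$ by the standard multiplier recursion. Given $\lambda\in\mathbb R^T$, set $P_T\triangleq G_T$, $\Pi_t\triangleq E^\top P_{t+1}E$, and
$$\begin{aligned}\|y\|^2_{\hat P_t}&\triangleq\max_\varepsilon\ \|y+E\varepsilon\|^2_{P_{t+1}}-\lambda_t\|\varepsilon\|^2,\\ L_t&\triangleq G_t+\lambda_tC_t^\top C_t+M_t^\top\hat P_tM_t,\\ \|z\|^2_{P_t}&\triangleq\min_u\|(z,u)\|^2_{L_t}.\end{aligned}\tag{7}$$
Call $\lambda$ *feasible* if $\lambda_tI\succ\Pi_t$ for every $t$. The feasible set is open and nonempty, and the matrices in (7) are smooth on it.

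The maximizer in (7) is $\varepsilon=\Gamma_ty$, where $\Gamma_t\triangleq(\lambda_tI-\Pi_t)^{-1}E^\top P_{t+1}$. Write the minimizer as $u=K_tz$. The first-order conditions give
$$\hat P_t=P_{t+1}(I+E\Gamma_t),\qquad E^\top\hat P_t=\lambda_t\Gamma_t,\qquad L_t(z,K_tz)=(P_tz,0).\tag{8}$$
Let $\mathbf u^\lambda$ be the affine state feedback $u_t=K_tz_t$, and define
$$\Phi(\lambda)\triangleq\mathbb E\|z_0\|^2_{P_0}+\sum_{t\in\mathbb T}\operatorname{tr}(\Pi_t\Sigma_t),\qquad\Phi^*\triangleq\inf_{\lambda\text{ feasible}}\Phi(\lambda).$$

**Theorem 7.** Under Assumption 2, $\sup_{f\in\mathcal N_1}\mathcal J(\mathbf u^\lambda,f)\le\Phi(\lambda)$ for every feasible $\lambda$. Moreover, for every $\kappa\ge2$,
$$\mathcal J^{\rm aff}\le\Phi^*\le\frac\pi2\,e^{3T/\kappa^3}\,\mathcal J^*_\kappa.$$

*Proof. Part 1 (upper bound).* If $\xi=(z,K_tz)$ and $\|\varepsilon\|\le\|C_t\xi\|$, then (7) gives
$$\|\xi\|^2_{G_t}+\|M_t\xi+E\varepsilon\|^2_{P_{t+1}}\le\|z\|^2_{P_t}.$$
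The noise adds $\operatorname{tr}(\Pi_t\Sigma_t)$ at each step. Telescoping proves the first claim, and hence $\mathcal J^{\rm aff}\le\Phi^*$.

*Part 2 (choice of multipliers).* The recursion (7) is monotone in the costs, so regularization cannot decrease $\Phi^*$. By Lemma 3(c), it suffices to treat a $\mu$-regularized instance, in which $\Pi_t\succeq\mu I$. For $\eta>0$, put
$$\Phi_\eta(\lambda)\triangleq\Phi(\lambda)+\eta\sum_{t\in\mathbb T}\big(\lambda_t+\operatorname{tr}(E^\top\hat P_tE)\big).$$
All terms are nonnegative, and
$$\operatorname{tr}(E^\top\hat P_tE)=\lambda_t\operatorname{tr}\big((\lambda_tI-\Pi_t)^{-1}\Pi_t\big)\ge\frac{\mu^2}{\lambda_t-\|\Pi_t\|}.$$
On a sublevel set of $\Phi_\eta$, each $\lambda_t$ is therefore bounded and each $\lambda_t-\|\Pi_t\|$ is bounded away from zero. By backward induction on $t$, all limit points of such a set are feasible. Thus $\Phi_\eta$ has a minimizer $\lambda$, which we fix. Note that $\min\Phi_\eta\to\Phi^*$ as $\eta\downarrow0$.

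*Part 3 (a Gaussian trajectory).* Let $g$ be a standard Gaussian vector with blocks $\theta\in\mathbb R$ and $\omega_{-1},\nu_t,\omega_t\in\mathbb R^n$ for $t\in\mathbb T$. With $X\triangleq\operatorname{cov}(x_0)$, define the following linear functions of $g$:
$$\begin{aligned}\bar z_0&\triangleq\theta\,\mathbb Ez_0+EX^{1/2}\omega_{-1},&\bar\xi_t&\triangleq(\bar z_t,K_t\bar z_t),\\ \bar y_t&\triangleq M_t\bar\xi_t+\sqrt\eta\,E\nu_t,&\bar\varepsilon_t&\triangleq\Gamma_t\bar y_t,\\ \bar z_{t+1}&\triangleq\bar y_t+E\bar\varepsilon_t+E\Sigma_t^{1/2}\omega_t.\end{aligned}$$
The vectors $\bar z_0$ and $z_0$ have the same second-moment matrix. Put $d_t\triangleq\mathbb E\|C_t\bar\xi_t\|^2-\mathbb E\|\bar\varepsilon_t\|^2$. Evaluating (7) along this trajectory gives
$$\mathbb E\|\bar z_t\|^2_{P_t}+\eta\operatorname{tr}(E^\top\hat P_tE)+\operatorname{tr}(\Pi_t\Sigma_t)=\mathbb E\|\bar\xi_t\|^2_{G_t}+\lambda_td_t+\mathbb E\|\bar z_{t+1}\|^2_{P_{t+1}}.\tag{9}$$

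Let a prime denote a directional derivative in $\lambda$. When (7) is differentiated, the derivatives of $K_t$ and $\Gamma_t$ drop out by their optimality. Evaluating the result along the same trajectory gives
$$\mathbb E(\bar z_t^\top P_t'\bar z_t)+\eta\operatorname{tr}(E^\top\hat P_t'E)+\operatorname{tr}(\Pi_t'\Sigma_t)=\lambda_t'd_t+\mathbb E(\bar z_{t+1}^\top P_{t+1}'\bar z_{t+1}).$$
Summing over $t$ shows that $\partial\Phi_\eta/\partial\lambda_t=d_t+\eta$. At the minimizer, therefore, $d_t=-\eta<0$. It follows that
$$D_t\triangleq\{g:\|C_t\bar\xi_t\|>\kappa\|\bar\varepsilon_t\|\}$$
is a thin cone.

Define $\bar c_t\triangleq\sum_{j<t}\|\bar\xi_j\|^2_{G_j}$ and $U_T\triangleq\bar c_T+\|\bar z_T\|^2_{G_T}$. Summing (9) gives $\mathbb EU_T=\min\Phi_\eta$. Set
$$W_t\triangleq\mathbb E_{\omega_t}U_{t+1},\qquad U_t\triangleq\mathbb E_{\nu_t}\mathsf B_{D_t}W_t.$$
Proposition 6 yields
$$\mathbb EU_0\le e^{3T/\kappa^3}\min\Phi_\eta.\tag{10}$$

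*Part 4 (comparison with the value function).* Fix $r>0$, and put $\sigma_t\triangleq\sum_{j\ge t}\operatorname{tr}(\Pi_j\Sigma_j)$. We claim that, for all $z$ and all $g$,
$$V_t(z)\ge2r(z^\top P_t\bar z_t+\sigma_t)+r^2(\bar c_t-U_t).\tag{11}$$
For $t=T$, this says $\|z-r\bar z_T\|^2_{G_T}\ge0$.

Assume (11) at time $t+1$. Substitute $z=y+E\Sigma_t^{1/2}\omega_t$, with $y$ fixed, and average over $\omega_t$. The first identity in (8) gives
$$\mathbb EV_{t+1}(y+Ev_t)\ge2r(y^\top\hat P_t\bar y_t+\sigma_t)+r^2(\bar c_{t+1}-W_t).$$
Now fix $\xi=(z,u)$ and take $y=M_t\xi+E\varepsilon$. For $g\notin D_t$, the second identity in (8) gives
$$\max_{\|\varepsilon\|\le\kappa\|C_t\xi\|}\varepsilon^\top E^\top\hat P_t\bar y_t=\kappa\lambda_t\|C_t\xi\|\,\|\bar\varepsilon_t\|\ge\lambda_t(C_t\xi)^\top C_t\bar\xi_t.$$
Add the inequality $\|\xi\|^2_{G_t}\ge2r\,\xi^\top G_t\bar\xi_t-r^2\|\bar\xi_t\|^2_{G_t}$ and rearrange. For $g\notin D_t$, we obtain
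$$r^2\bar c_t+2r\big(\xi^\top L_t\bar\xi_t+\sqrt\eta\,\xi^\top M_t^\top\hat P_tE\nu_t+\sigma_t\big)-\Lambda_t(\xi)\le r^2W_t.$$
The left side is convex in $g$, so it is at most $r^2\mathsf B_{D_t}W_t$ for *every* $g$. Average this bound over $\nu_t$, on which $\bar c_t$ and $\bar\xi_t$ do not depend. By (8), $\xi^\top L_t\bar\xi_t=z^\top P_t\bar z_t$, which does not involve $u$. Taking the infimum of $\Lambda_t(z,u)$ over $u$ proves (11).

*Part 5 (conclusion).* In (11) at $t=0$, substitute $z=\operatorname{sgn}(\theta)\,\mathbb Ez_0+EX^{1/2}\omega_{-1}$. The function $V_0$ is even because each $v_t$ is symmetric. Hence $\mathbb EV_0(z)=\mathbb EV_0(z_0)=\mathcal J^*_\kappa$. Since $\mathbb E|\theta|=\sqrt{2/\pi}$,
$$\mathbb E(z^\top P_0\bar z_0)+\sigma_0\ge\sqrt{2/\pi}\,\Phi(\lambda)\ge\sqrt{2/\pi}\,\Phi^*.$$
With (10), this gives
$$\mathcal J^*_\kappa\ge2r\sqrt{2/\pi}\,\Phi^*-r^2e^{3T/\kappa^3}\min\Phi_\eta.$$
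Take $r=\sqrt{2/\pi}\,e^{-3T/\kappa^3}$ and let $\eta\downarrow0$. ∎

## 7 Examples

In each of the first two examples, a single nonlinearity defeats all affine controllers. We describe both as degenerate instances. Regularization keeps that nonlinearity in $\mathcal N_1$ and only raises its cost. By Lemma 3(a) and (c), a guarantee over $\mathcal N_\kappa$ in the degenerate instance bounds $\mathcal J_\kappa^*$ in the regularized one, up to an arbitrarily small error. All examples have $f_t^0=0$, $\delta_t=0$, $v_t=0$, and $Z_t=0$.

The first example shows that the exponent $1/3$ is optimal. The controller must empty a high-dimensional register, and each withdrawal disturbs a planar state. A nonlinear controller withdraws only when the disturbance is nearly orthogonal to that state.

**Theorem 8.** For every $T\ge1$ and $\kappa\ge1$, there are an instance satisfying Assumption 2, with $n=4T^2+3$, and an $f\in\mathcal N_1$ such that
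$$\mathcal J(\mathbf u,f)\ge\frac1{10}\ \text{ for every affine }\mathbf u,\qquad\mathcal J^*_\kappa\le\frac{17\kappa^2}{\lfloor T^{1/3}\rfloor^2}.$$

*Proof.* Put $N\triangleq\lfloor T^{1/3}\rfloor$, $m\triangleq4T^2$, and $b_t\triangleq(\cos\frac{\pi t}N,\sin\frac{\pi t}N)$. The state is $(q,w,\theta)\in\mathbb R^m\times\mathbb R^2\times\mathbb R$. Initially $w_0=0$, while $q_0$ and $\theta$ are independent centered Gaussians with covariances $I/m$ and $1$. The coordinate $\theta$ stays constant, and
$$q_{t+1}=q_t-u_t,\qquad w_{t+1}=w_t+\varepsilon_tb_t,\qquad|\varepsilon_t|\le\kappa\|u_t\|,$$
with $\kappa$ replaced by $1$ for the class $\mathcal N_1$. The only cost is $\|q_T\|^2+\|w_T\|^2$.

*Part 1 (a nonlinear controller).* Divide the first $N^3$ steps into $N^2$ rounds of length $N$. In each round, apply $u=q_0/N^2$ at the first step that minimizes $|b_t^\top w|$, where $w$ is the value at the start of the round. At all other steps, apply $u=0$, which leaves $w$ fixed. Then $q_T=0$, and each chosen step has $|b_t^\top w|\le\frac{\pi}{2N}\|w\|$.

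Let $h\triangleq\kappa\|q_0\|/N^2$, and let $r_k$ be the value of $\|w\|$ after $k$ rounds. Then
$$r_{k+1}^2\le r_k^2+\frac\pi Nhr_k+h^2.$$
Since $4\pi+1\le16$, induction gives $r_k^2\le16h^2k$ for $k\le N^2$. The expected cost is therefore at most $16\kappa^2/N^2$ for every $f\in\mathcal N_\kappa$.

*Part 2 (affine controllers).* Let $e\triangleq(1,0)$ if $\theta\ge0$, and $e\triangleq(0,1)$ otherwise. Define $f$ by $\varepsilon_t=\operatorname{sgn}(e^\top b_t)\|u_t\|$. By induction, any affine controller satisfies
$$u_t=K_tq_0+k_t+k_t'\theta+\sum_{j<t}k_{tj}\varepsilon_j$$
for deterministic matrices $K_t$ and vectors $k_t,k_t',k_{tj}$. These vectors span a space of dimension at most $T(T+3)/2\le m/2$. Let $O$ be the orthogonal projection onto its orthogonal complement, so $\mathbb E\|Oq_0\|^2\ge1/2$.

The numbers $a_t\triangleq\|Ou_t\|=\|OK_tq_0\|$ depend only on $q_0$, and
$$\|q_T\|\ge\|Oq_0\|-\sum_ta_t,\qquad\|w_T\|\ge e^\top w_T\ge\sum_t|e^\top b_t|\,a_t.$$
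Since $\mathbb E|e^\top b_t|\ge1/2$, we have $\mathbb E\big(\|q_T\|+2\|w_T\|\,\big|\,q_0\big)\ge\|Oq_0\|$. The Cauchy–Schwarz and Jensen inequalities give $5\mathcal J(\mathbf u,f)\ge\mathbb E\|Oq_0\|^2\ge1/2$. ∎

The next example shows that Gaussian multiplicative noise changes the exponent to $1/2$. Repeated multiplication by noise makes a vector nearly sparse, and an affine controller cannot exploit this.

**Theorem 9.** For every $\kappa\ge1$ and $T\ge156\kappa^2$, there are an instance with $n\le156\kappa^2+1$, in which $x_0$ and all $\tilde A_t$ are Gaussian and $\tilde B_t=0$, and an $f\in\mathcal N_1$ such that
$$\mathcal J(\mathbf u,f)\ge2^{\lfloor T/(156\kappa^2)\rfloor}\,\mathcal J^*_\kappa>0\quad\text{for every affine }\mathbf u.$$

*Proof.* Let $N$ be the power of two in $[26\kappa^2,52\kappa^2)$, and put $p\triangleq2\log_2(2N)$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $N$, so $H^2=I$ and $|H_{ij}|=N^{-1/2}$.

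The state is $(s,y,q)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R^N$, and $u\in\mathbb R^N$. Initially $s$ is standard Gaussian and the other registers are zero. A *block* consists of the five stages below. At each step, registers that are not assigned are set to zero, and $\omega$ is a fresh standard Gaussian vector in $\mathbb R^{2N}$.

1. One step: $y^+=(2N)^{-1/2}s\,(1,\dots,1)$.
2. $p-1$ steps: $y^+=\operatorname{diag}(\omega)y$.
3. One step: $q^+=[I\ \ H]\,\hat y$, where $\hat y\triangleq\operatorname{diag}(\omega)y$.
4. One step: $y^+=(q-Hu,\ u)$.
5. For $i=1,\dots,2N$: $y^+=y$ and $s^+=s+\varepsilon$, with $|\varepsilon|\le\kappa|y_i|$ (or $|\varepsilon|\le|y_i|$ for $\mathcal N_1$).

Since $N\ge32$, a block takes $2N+p+2\le3N\le156\kappa^2$ steps. Run $k\triangleq\lfloor T/(156\kappa^2)\rfloor$ blocks and then hold the state fixed. The only cost is $s_T^2$. Write $s$ and $s'$ for the scalar register before and after one block.

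*Part 1 (a nonlinear controller).* In stage 4, choose the $u$ of least Euclidean norm that minimizes $\|y^+\|_1$. One available choice gives $y^+=\hat y$, so $|s'|\le\kappa\|\hat y\|_1$. Given $s$, the entries of $\hat y$ are independent, and each is $(2N)^{-1/2}s$ times a product of $p$ standard Gaussians. Thus
$$\mathbb E(s'^2)\le\kappa^2\big(1+2N(2/\pi)^p\big)\mathbb E(s^2)\le2\kappa^2\,\mathbb E(s^2).\tag{12}$$

*Part 2 (affine controllers).* Define $f$ by $\varepsilon=|y_i|$. In stage 4, an affine controller has the form $u=Kq+\ell$. Here $K$ is deterministic, and $\ell$ depends only on the history $\mathcal G$ preceding the noise of stage 3. Hence
$$s'=\|W\hat y+(-H\ell,\ell)\|_1,\qquad W\triangleq\begin{bmatrix}I-HK&H-HKH\\K&KH\end{bmatrix}.$$
The off-diagonal blocks of $W$ satisfy $\operatorname{tr}(H(H-HKH))+\operatorname{tr}(HK)=N$. The absolute values of the entries of $W$ therefore sum to at least $N^{3/2}$. By Cauchy–Schwarz, its $2N$ columns $W_j$ satisfy $\sum_j\|W_j\|_1^2\ge N^2/2$.

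Given $\mathcal G$, the vector $\hat y$ is centered Gaussian with independent entries of variance $y_j^2$, where $y$ is the input to stage 3. By symmetry and convexity, dropping the term in $\ell$ cannot increase $\mathbb E(s'|\mathcal G)$. Minkowski's inequality then gives
$$\mathbb E(s'|\mathcal G)\ge\sqrt{\frac2\pi}\sum_i\Big(\sum_jW_{ij}^2y_j^2\Big)^{1/2}\ge\sqrt{\frac2\pi}\Big(\sum_jy_j^2\|W_j\|_1^2\Big)^{1/2}.$$
Since $\mathbb E(y_j^2)=\mathbb E(s^2)/(2N)$, we obtain
$$\mathbb E(s'^2)\ge\frac N{2\pi}\,\mathbb E(s^2).\tag{13}$$
Iterate (12) and (13) over the $k$ blocks. The ratio of the two factors is $N/(4\pi\kappa^2)>2$, and the strict inequality leaves room for regularization. After regularization, $\mathcal J^*_\kappa\ge\mu>0$. ∎

The same construction shows that Gaussianity cannot be dropped from Assumption 2. For any power of two $N$, run only stages 4 and 5. Give the initial $q$ the law it has after stage 3 when $s=1$. This instance has horizon $2N+1$ and no process noise, yet (12) and (13) give a ratio of order at least $T/\kappa^2$.

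Lastly, we show that retuning the controller of [1] does not produce the cube-root law. The bound concerns its actual cost.

**Proposition 10.** For every $T\ge2$ and $\kappa\ge1$, there is an instance satisfying Assumption 2, with $n=m=2$, for which $\mathcal J_\kappa^*\le4$ and the controller of [1, Sect. 6] has cost at least $\frac14\big(1+\frac1{4\kappa^2}\big)^{T-1}$. This holds for every $f\in\mathcal N_1$ and all choices of $\alpha_t$, $\beta_t$, and $\varphi$.

*Proof.* Put $\rho\triangleq1/(2\kappa)$ and $a\triangleq(1+\rho^2)^{T-1}$. Let $x_0$ be standard Gaussian, $c_t=a\|u\|^2$, and $c_T=\|x\|^2$. Take $A_0=B_0=I$ and $\Delta_0=0$. For $t\ge1$, take $A_t=\operatorname{diag}(1,0)$, $B_t=0$, and $\Delta_t=\operatorname{diag}(0,\rho^2,0,0)$.

Under $\mathbf u=0$ and any $f\in\mathcal N_\kappa$, we have $\|\varepsilon_t\|\le2^{-t}|(x_0)_2|$ for $t\ge1$. Hence $\|x_T\|\le\|x_0\|_1$, and $\mathcal J^*_\kappa\le4$.

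For $t\ge1$, the $2\times2$ recursion of [1] reads
$$P_t=(1+\alpha_t)A_t^\top P_{t+1}A_t+\lambda_t\operatorname{diag}(0,\rho^2),\qquad\lambda_t\ge(1+\alpha_t^{-1})\|P_{t+1}\|.$$
So $P_1=\operatorname{diag}(p_1,p_2)$, with $p_1=\prod_{t\ge1}(1+\alpha_t)$ and $p_2\ge\prod_{t\ge1}\rho^2(1+\alpha_t^{-1})$. Since $(1+\alpha)^{-1}+(1+\alpha^{-1})^{-1}=1$, the arithmetic–geometric mean inequality gives
$$p_1^{-1/(T-1)}+\rho^2p_2^{-1/(T-1)}\le1.$$
Thus $\max(p_1,p_2)\ge a$. The first gain is $-(aI+(1+\alpha_0)P_1)^{-1}(1+\alpha_0)P_1$, which has a diagonal entry of magnitude at least $1/2$. The first input alone costs at least $a/4$. ∎

**Corollary 11.** Let $\kappa_T\ge1$ be a sequence. Consider the statement that some constant $C$ satisfies $\mathcal J^{\rm aff}\le C\mathcal J^*_{\kappa_T}$ for every $T$ and every instance of horizon $T$ in a given class.

- (a) For the class of all instances, the statement holds if and only if $\sup_TT/\kappa_T^2<\infty$. The same is true for the class of instances with Gaussian initial state and noise.
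- (b) For the class satisfying Assumption 2, it holds if and only if $\sup_TT/\kappa_T^3<\infty$.

*Proof.* Part (a) follows from Theorems 4 and 9. Necessity in (b) follows from Theorem 8, and sufficiency from Theorem 7. If $T/\kappa_T^3$ is bounded, only finitely many $T$ have $\kappa_T<2$, and Theorem 4 covers them. ∎

## 8 Conclusion

In the full model of [1], the Peter–Paul recursion already has the best worst-case exponent available to affine control, up to a constant factor. Improving its order requires nonlinear feedback. In the additive Gaussian case, a different recursion reduces the required widening from order $T^{1/2}$ to order $T^{1/3}$, and no affine design goes further.

Two questions remain open here. Under Assumption 2 and for $\kappa$ much smaller than $T^{1/3}$, we have only placed the worst ratio between order $T^{2/3}/\kappa^2$ and $\frac\pi2e^{3T/\kappa^3}$. We also have not determined the required widening when the dimension is held fixed.

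## Appendix

*Proof of Lemma 3.* (a) The feasible errors in (4) are the vectors $\Theta C_t\xi$ with $\|\Theta\|\le\kappa$. If $V_{t+1}$ is nonnegative and convex with at most quadratic growth, then so is $\Lambda_t$, as a supremum over $\Theta$. The same holds for its partial infimum $V_t$. In particular, all these functions are continuous.

The measurable maximum theorem [18, Thm. 18.19] provides a Borel maximizer of a continuous function over a continuously varying nonempty compact set. Applied to (4), it defines an $f\in\mathcal N_\kappa$. For this $f$ and any admissible controller,
$$\|\xi_t\|^2_{G_t}+\mathbb E(V_{t+1}(z_{t+1})|\mathcal F_t)=\Lambda_t(\xi_t)\ge V_t(z_t).$$
Take expectations and sum over $t$.

(b) Since $R_t\succ0$, the function $\Lambda_t(z,\cdot)$ is strictly convex, and $\Lambda_t(z,u)\ge c\|u\|^2-c'\|z\|^2$ for some $c,c'>0$. Its minimizer is therefore unique, continuous in $z$, and of at most linear growth. This feedback is admissible for every $f\in\mathcal N_\kappa$, and telescoping bounds its cost by $\mathbb EV_0(z_0)$. Combine this with (a).

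(c) Mark regularized quantities by $\mu$, and suppose that $V^\mu_{t+1}\downarrow V_{t+1}$ pointwise. For fixed $\xi$, the continuous functions $y\mapsto\mathbb EV^\mu_{t+1}(y+\tilde M_t\xi+Ev_t)$ decrease to their continuous unregularized counterpart, by dominated convergence. By Dini's theorem, the convergence is uniform on compact sets. The error ellipsoids also decrease to the unregularized error set, so $\Lambda_t^\mu\downarrow\Lambda_t$. The infima over $u$ and $\mu$ commute, which gives $V_t^\mu\downarrow V_t$. Induction, dominated convergence, and (b) complete the proof. ∎
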